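# Root-n estimation of the measurement error moments in one-to-one circular regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Deconvolution kernel estimators of a circular regression function take the distribution of the measurement error as an input. We ask how accurately this input can be learned from the regression sample itself, with no replicates and no parametric model. We treat one-to-one regression between two circles, with independent errors whose Fourier coefficients decay at most polynomially, those of the measurement error being positive. The regression function and the positive design density are assumed sufficiently smooth relative to the errors. Outside three explicit families of models, we obtain root-$n$ consistent and asymptotically normal estimators of every trigonometric moment of the measurement error. In each of the three families there are error laws for which this rate is impossible. Under some further smoothness, a suitably truncated deconvolution estimator is unchanged to first order when the estimated moments replace the true ones.

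## 1 Introduction

Pairs of angles arise whenever a direction is recorded at two sites or at two times. The standard parametric regression curves for such pairs, due to Downs and Mardia (2002) and Kato et al. (2008), map the circle one-to-one onto itself, apart from degenerate cases. If the predictor is measured with error, ordinary smoothers are in general inconsistent, and the usual remedy is deconvolution.

On the line, Fan and Truong (1993) found the optimal rates for a known error distribution, and Delaigle et al. (2008) showed that replicates can take the place of this knowledge. Much less is available for a single measurement. Schennach and Hu (2013) studied identification, together with estimation of a parametric regression function. Gassiat et al. (2022) proved that a light-tailed multivariate signal with suitably dependent components can be separated from unknown noise, with logarithmic rates for its density. For signals lying on a sphere, Capitao-Miniconi and Gassiat (2023) estimated the radius at an almost parametric rate. These last two works rest on analytic continuation of the characteristic function. That tool is lost on the circle, where the characteristic function is only a sequence.

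Deconvolution kernel regression for circular variables was introduced by Di Marzio et al. (2023). Nguyen and Pham Ngoc (2025) obtained adaptive rates, Woolsey and Huang (2025) gave local linear versions for a linear predictor, and Jeon et al. (2022) treated predictors on Lie groups. All of them take the error distribution as known, while Johannes and Schwarz (2013), for circular densities, estimate it from a separate sample of errors. The issue matters in practice. Di Marzio et al. (2023) find by simulation that a wrongly imposed error law can cancel the benefit of deconvolution, and in their data example the error concentration is set by hand.

In this paper we ask whether the regression sample can supply the error moments as accurately, in order of magnitude, as a separate sample of $n$ errors would. We show that it can, when the regression function is one-to-one, the errors are at most ordinary smooth, the measurement error has positive Fourier coefficients, and the regression function and design density are smooth enough. Three families of models have to be excluded, and none of the three exclusions can be dropped. The least expected one is the Downs–Mardia curve with a matching Jones–Pewsey design. We know of no earlier root-$n$ limit theorem for the error moments in which the regression function, the design and both errors are all nonparametric and there are no auxiliary data.

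Section 2 fixes the model. In Sect. 3 we estimate the error moments and study the exceptional families, and in Sect. 4 we return to kernel regression. Section 5 discusses the limits of the results. Proofs are in the Appendix.

## 2 Some preliminaries

We observe $n$ independent copies $(\Phi_\nu,\Delta_\nu)$ of

$$\Phi=(\Theta+\varepsilon)\bmod 2\pi,\qquad \Delta=(m(\Theta)+\eta)\bmod 2\pi,$$

where $\Theta$, $\varepsilon$ and $\eta$ are independent random angles and $\Theta$ has density $f$. The function $m$ and all three distributions are unknown. Put $\lambda_\ell=\mathsf E[e^{i\ell\varepsilon}]$, $\mu_k=\mathsf E[e^{ik\eta}]$ and $\langle\ell\rangle=1+|\ell|$. The letters $c$ and $C$ denote positive constants that may change from line to line. We make two assumptions.

**(A1)** The error $\varepsilon$ is symmetric about zero and $\eta$ has zero mean direction. For some $\alpha,\beta\ge0$ and all integers $\ell,k$,

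$$\lambda_\ell\ge c\langle\ell\rangle^{-\alpha},\qquad |\mu_k|\ge c\langle k\rangle^{-\beta}.$$

**(A2)** For an integer $r\ge\max(\alpha+3,\beta+2)$, the function $m$ is a $C^r$ diffeomorphism of the circle, and $f$ is positive and of class $C^r$.

For instance, wrapped Laplace errors have $\alpha=\beta=2$. The estimators of Sect. 3 do not use the values of $\alpha$, $\beta$ or $r$.

By independence, the joint trigonometric moments factorize as

$$\phi_{\ell k}=\mathsf E[e^{i(k\Delta-\ell\Phi)}]=\lambda_\ell\,\mu_k\,c_{\ell k},\qquad c_{\ell k}=\int_0^{2\pi}f(\theta)e^{ikm(\theta)}e^{-i\ell\theta}\,d\theta. \tag{1}$$

Their sample versions are $\hat\phi_{\ell k}=n^{-1}\sum_\nu e^{i(k\Delta_\nu-\ell\Phi_\nu)}$. In complex notation, the estimator of Di Marzio et al. (2023, Eqs. 13–14) is

$$\tilde m(\theta)=\arg\tilde g(\theta),\qquad \tilde g(\theta)=\frac1{2\pi}\sum_{|\ell|\le J}\frac{\gamma_\ell}{\lambda_\ell}\,\hat\phi_{\ell1}\,e^{i\ell\theta}. \tag{2}$$

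Here $\gamma_\ell$ are the Fourier coefficients of the kernel, and the series is truncated, as in their numerical work. The error distribution enters (2) only through $\lambda_1,\dots,\lambda_J$.

Finally, $H_\tau$ is the Hilbert space of complex sequences with $\|z\|_\tau^2=\sum_{\ell\in\mathbb Z}\langle\ell\rangle^{2\tau}|z_\ell|^2<\infty$, and $(\cdot,\cdot)_\tau$ is its inner product. We call an estimator *asymptotically linear* if its error equals $n^{-1}\sum_\nu\psi(\Phi_\nu,\Delta_\nu)+o_p(n^{-1/2})$ for a bounded function $\psi$ with zero mean.

## 3 Estimation of the error moments

### 3.1 Removing the regression error

Estimator (2) uses only the first harmonic of the response. Our starting point is that all the harmonics $u_k=fe^{ikm}$ are eigenfunctions of one first-order differential operator. With

$$V=\frac1{m'},\qquad W=\frac{if'}{fm'},$$

differentiation gives $-iVu_k'+Wu_k=ku_k$. Write $V=\sum_q v_qe^{iq\theta}$ and $W=\sum_q w_qe^{iq\theta}$, and set

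$$P_q(\ell)=\ell v_q+w_q .$$

Taking Fourier coefficients, we get $\sum_\ell P_{j-\ell}(\ell)c_{\ell k}=kc_{jk}$. By (1), this becomes

$$\sum_{\ell}\xi_{j\ell}\,\phi_{\ell k}=k\,\phi_{jk}\quad\text{for all }j,k,\qquad\text{where}\quad \xi_{j\ell}=\frac{\lambda_j}{\lambda_\ell}\,P_{j-\ell}(\ell). \tag{3}$$

The regression error has cancelled. For each $j$, Eq. (3) is a linear system for $\xi_j=(\xi_{j\ell})_{\ell\in\mathbb Z}$ whose coefficients are moments of the data. We solve it by ridge regression:

$$\hat\xi_j=\underset{z\in H_1}{\arg\min}\ \Big\{\,n\sum_k\langle k\rangle^{-4}\Big|\sum_\ell z_\ell\,\hat\phi_{\ell k}-k\hat\phi_{jk}\Big|^2+\|z\|_1^2\Big\}. \tag{4}$$

There is no smoothing parameter to select. Since $(\hat\phi_{\ell k})$ has rank at most $n$, problem (4) reduces to a finite linear system.

**Result 1** *Assume (A1) and (A2). Then every $\hat\xi_{j\ell}$ is an asymptotically linear estimator of $\xi_{j\ell}$. Moreover, there are random variables $U_n$ with bounded expectations such that, simultaneously for all $j$ and $\ell$,*

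$$|\hat\xi_{j\ell}-\xi_{j\ell}|\le \frac{U_n}{\sqrt n}\,\frac{\lambda_j}{\lambda_\ell}\,\langle j\rangle^{\alpha+2}\langle\ell\rangle^{\beta+2}. \tag{5}$$

*Proof* See Appendix. □

**Remark 1** System (3) is ill-posed, but its individual coordinates are regular functionals because the adjoint system is solvable. This principle is known from nonparametric instrumental regression (Santos 2011; Severini and Tripathi 2012). Here the adjoint solution exists because $m$ is one-to-one.

### 3.2 Recovering the moments

The matrix $(\xi_{j\ell})$ carries information on $\lambda$ because $P_q(\ell)$ is affine in $\ell$. Put $x_q=P_q(0)$ and $y_q=P_q(-q)$, so that

$$qP_q(\ell)=(\ell+q)x_q-\ell y_q,\qquad \xi_{q0}=\lambda_qx_q,\qquad \xi_{0,-q}=y_q/\lambda_q. \tag{6}$$

The simplest consequence is

$$\xi_{21}=\frac{2\lambda_2}{\lambda_1^2}\,\xi_{10}-\lambda_2\,\xi_{0,-1}.$$

In the generic case $\mathrm{Im}(w_1\bar v_1)\ne0$, the numbers $\xi_{10}$ and $\xi_{0,-1}$ are linearly independent over $\mathbb R$. This one complex equation then gives $\lambda_1$ and $\lambda_2$ in closed form. However, the condition fails for uniform designs and for models with a reflection symmetry, so we use more equations.

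Fix an integer $L$. For $t=(t_1,\dots,t_L)\in(0,\infty)^L$, extended by $t_0=1$ and $t_{-\ell}=t_\ell$, let $F(t,\xi)$ be the vector with entries

$$F_{q\ell}(t,\xi)=q\,\xi_{\ell+q,\ell}\,\frac{t_\ell}{t_{\ell+q}}-(\ell+q)\,\frac{\xi_{q0}}{t_q}+\ell\,\xi_{0,-q}\,t_q,\qquad 1\le q\le L,\quad -L\le\ell\le L-q .$$

By (3) and (6), it vanishes at $t=(\lambda_1,\dots,\lambda_L)$. Let $B\subset(0,\infty)^L$ be a compact box containing this point in its interior, and define

$$(\hat\lambda_1,\dots,\hat\lambda_L)\in\underset{t\in B}{\arg\min}\ |F(t,\hat\xi)|^2, \tag{7}$$

where $|\cdot|$ is the Euclidean norm. The remaining moments are obtained recursively. For $j>L$, let

$$\hat\lambda_j=\left\{\frac{\sum_{q=1}^L|\hat\xi_{j,j-q}|^2\,\hat\lambda_{j-q}^2}{\sum_{q=1}^L|\hat P_q(j-q)|^2}\right\}^{1/2},\qquad q\hat P_q(\ell)=(\ell+q)\frac{\hat\xi_{q0}}{\hat\lambda_q}-\ell\,\hat\xi_{0,-q}\,\hat\lambda_q, \tag{8}$$

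with $\hat\lambda_j=1$ if either sum is zero. We also set $\hat\lambda_0=1$ and $\hat\lambda_{-j}=\hat\lambda_j$.

We call the pair $(m,f)$ *exceptional* in the following three cases.

- **(a)** The functions $m'$ and $f$ have a common period $2\pi/p$, for an integer $p\ge2$.
- **(b)** The function $m$ is a rotation or a reflection, $m(\theta)=\theta_1\pm\theta$.
- **(c)** The function $m$ is a Downs–Mardia curve and the design is a fractional power of its slope:

$$\tan\frac{m(\theta)-\theta_1}{2}=\omega\tan\frac{\theta-\theta_0}{2},\quad 0<|\omega|<1,\qquad f\propto|m'|^s,\quad 0<s<1 .$$

In case (c) we have

$$\frac1{m'(\theta)}=\frac{(1+\omega^2)+(1-\omega^2)\cos(\theta-\theta_0)}{2\omega}, \tag{9}$$

so $f$ is the density of Jones and Pewsey (2005) with shape parameter $-1/s$.

Our main result is the following.

**Result 2** *Assume (A1) and (A2), and let $(m,f)$ be non-exceptional. There is an integer $L_0$, depending only on $m$ and $f$, such that the following hold for each fixed $L\ge L_0$.*

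*(i) Every $\hat\lambda_j$ is asymptotically linear. In particular, any finite collection of the variables $\sqrt n(\hat\lambda_j-\lambda_j)$ converges in distribution to a centred normal vector.*

*(ii) If $N=\alpha+\beta+4$ and $J^N=o(\sqrt n)$, then*

$$\max_{1\le j\le J}\ j^{-N}\,\big|\log(\hat\lambda_j/\lambda_j)\big|=O_p(n^{-1/2}).$$

*If $\mathrm{Im}(w_1\bar v_1)\ne0$, the pair is non-exceptional and one can take $L_0=2$.*

*Proof* See Appendix. □

**Remark 2** The rate in (i) is locally uniform. Consider a sequence of models satisfying (A1) with common constants, and with common bounds on the $C^r$ norms of $m$, $m^{-1}$, $f$ and $1/f$. If their coefficients $\lambda_\ell$, $v_q$ and $w_q$ converge to those of the given model, the proof shows that the error of each $\hat\lambda_j$ remains $O_p(n^{-1/2})$ along the sequence.

**Remark 3** By (1), $\hat\phi_{-\ell,0}/\hat\lambda_\ell$ is an asymptotically linear estimator of the $\ell$th trigonometric moment of the latent predictor.

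### 3.3 The exceptional families

The next result shows that the three exclusions belong to the problem, and not to our estimator.

**Result 3** *Let $(m,f)$ be exceptional, with $m$ a $C^\infty$ diffeomorphism and $f$ positive and $C^\infty$.*

*(i) In case (a), and in case (c) with $s\ne1/2$, there are two models satisfying (A1) and (A2) that give the same distribution of $(\Phi,\Delta)$ and different values of $\lambda_1$. One of them has the given $m$ and $f$.*

*(ii) In case (b), and in case (c) with $s=1/2$, there is a continuous path of models $\mathcal M_t$, $0\le t\le t_0$, satisfying (A1) and (A2) uniformly, with the given $m$ and $f$ at $t=0$, such that every sequence of estimators $T_n$ obeys*

$$\liminf_{n\to\infty}\ \max_{t\in\{0,\,n^{-1/4}\}}\mathsf P_{\mathcal M_t}\big(|T_n-\lambda_1(\mathcal M_t)|\ge c\,n^{-1/4}\big)>0 .$$

*Proof* See Appendix. □

**Remark 4** In case (c), a factor can be moved from one error to the other if $s$ is replaced by $1-s$. The identity behind this is classical: it is the intertwining relation for the principal series of $\mathrm{SL}(2,\mathbb R)$ (see Knapp and Stein 1971). At $s=1/2$ the two solutions merge, which produces the rate $n^{-1/4}$. In case (b), the path is suggested by the small-variance expansion of Chesher (1991).

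## 4 Circular kernel regression with estimated error moments

Let $\check g$ and $\check m=\arg\check g$ be defined as in (2), with $\hat\lambda_\ell$ in place of $\lambda_\ell$. The same sample is used in both stages. Differences between angles are taken in $(-\pi,\pi]$.

**Result 4** *Under the assumptions of Result 2, let $L\ge L_0$ and $r>\beta+4$. Suppose that $|\gamma_\ell|\le1$, that $\gamma_\ell\to1$ for each $\ell$ as $n\to\infty$, and that $J\to\infty$ with $J^{2\alpha+2\beta+9}=o(n)$. Then*

$$\sup_\theta|\check m(\theta)-\tilde m(\theta)|=o_p\big(n^{-1/2}J^{\alpha+1/2}\big). \tag{10}$$

*In particular, if $\gamma_\ell=\min\{1,2(1-|\ell|/J)\}$ and $J\asymp n^{1/(2r+2\alpha+1)}$, then at every $\theta$*

$$\check m(\theta)-m(\theta)=O_p\big(n^{-r/(2r+2\alpha+1)}\big).$$

*Proof* See Appendix. □

**Remark 5** When $\lambda_\ell\asymp\langle\ell\rangle^{-\alpha}$ and the weights are as in the last statement, $n^{-1/2}J^{\alpha+1/2}$ is the order of the stochastic error of $\tilde m$. Thus (10) says that estimating the error law has no first-order cost. The resulting rate is the one found by Fan and Truong (1993) for a known error distribution.

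## 5 Discussion

For smooth one-to-one circular regression with at most ordinary smooth errors, and outside three families, the error moments need not be imposed. They can be estimated at the parametric rate, and a proposed error model can be checked against the estimates.

Several limits should be noted. Independence between the regression error and the latent predictor is essential. The method does not cover regression functions that are not one-to-one, such as the circular–circular example simulated by Di Marzio et al. (2023). It also does not cover von Mises or wrapped normal errors. We have not studied efficiency, data-driven choices of $L$ and $J$, or finite-sample behaviour, which Result 3 suggests will deteriorate near the exceptional families.

## Appendix A

### Proof of Result 1

Define $G:H_1\to H_{-2}$ by $(Gz)_k=\sum_\ell z_\ell\phi_{\ell k}$, and let $h_j=(k\phi_{jk})_k$. Let $\hat G$ and $\hat h_j$ be their sample versions. Then (3) reads $G\xi_j=h_j$, and the criterion in (4) is $n\|\hat Gz-\hat h_j\|_{-2}^2+\|z\|_1^2$.

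*The solution and its adjoint.* The functions $V$ and $W$ are of class $C^{r-1}$, and $r-1\ge\alpha+2$. Using (A1) and $\langle\ell\rangle\le\langle j\rangle\langle j-\ell\rangle$, we get

$$\|\xi_j\|_1^2\le C\lambda_j^2\sum_\ell\langle\ell\rangle^{2\alpha+4}\big(|v_{j-\ell}|^2+|w_{j-\ell}|^2\big)\le C\lambda_j^2\langle j\rangle^{2\alpha+4}.$$

Hence $A_j=\langle j\rangle+\|\xi_j\|_1$ satisfies $A_j\le C\lambda_j\langle j\rangle^{\alpha+2}$.

Next, expand

$$\frac{\exp\{i\ell m^{-1}(y)\}}{2\pi f(m^{-1}(y))}=\sum_k\chi_{k\ell}\,e^{iky},\qquad\text{and put}\qquad \zeta_{k\ell}=\frac{\chi_{k\ell}}{\lambda_\ell\,\mu_k}.$$

The sequence $(\chi_{k\ell})_k$ has norm at most $C$ in $H_0$ and at most $C\langle\ell\rangle^r$ in $H_r$. By Hölder's inequality, its norm in $H_{\beta+2}$ is at most $C\langle\ell\rangle^{\beta+2}$. Therefore $\zeta_\ell=(\zeta_{k\ell})_k$ satisfies $\|\zeta_\ell\|_2\le C\langle\ell\rangle^{\beta+2}/\lambda_\ell$.

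Substituting $y=m(\theta)$ in the expansion shows that $\sum_kc_{jk}\chi_{k\ell}$ equals one for $j=\ell$ and zero otherwise. The same is then true of $\sum_k\phi_{jk}\zeta_{k\ell}$. Elements of $H_1$ are absolutely summable, so Fubini's theorem gives

$$z_\ell=\sum_k(Gz)_k\,\zeta_{k\ell}\qquad\text{for all }z\in H_1. \tag{11}$$

We also note that $G$ has dense range. Indeed, suppose that $z\in H_2$ satisfies $\sum_k\phi_{\ell k}z_k=0$ for all $\ell$. Then the continuous function $f\sum_k\mu_kz_ke^{ikm}$ has no nonzero Fourier coefficient. Since $f>0$ and $m$ is onto, $z=0$.

*The uniform bound.* Let

$$Z^2=n\sum_{\ell,k}\langle\ell\rangle^{-3/2}\langle k\rangle^{-2}\,|\hat\phi_{\ell k}-\phi_{\ell k}|^2 .$$

As $\mathsf E|\hat\phi_{\ell k}-\phi_{\ell k}|^2\le1/n$, the expectation of $Z^2$ is bounded by an absolute constant. The Cauchy–Schwarz inequality and the definition of $Z$ give

$$\|(\hat G-G)z\|_{-2}\le n^{-1/2}Z\,\|z\|_{3/4},\qquad \|\hat h_j-h_j\|_{-2}\le n^{-1/2}Z\,\langle j\rangle. \tag{12}$$

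Put $\rho=\hat h_j-\hat G\xi_j$, $R=\hat G\hat\xi_j-\hat h_j$ and $d=\hat\xi_j-\xi_j$. By (12), $\|\rho\|_{-2}\le n^{-1/2}ZA_j$. Comparing the criterion at $\hat\xi_j$ and at $\xi_j$, we obtain

$$n\|R\|_{-2}^2+\|\hat\xi_j\|_1^2\le(1+Z^2)A_j^2. \tag{13}$$

Since $Gd=R-(\hat G-G)\hat\xi_j+(\hat h_j-h_j)$, it follows that $\|Gd\|_{-2}\le2n^{-1/2}(1+Z)^2A_j$. Now (11), with the bounds on $A_j$ and $\zeta_\ell$, proves (5) for $U_n=C(1+Z)^2$.

*Asymptotic linearity.* Fix $j$ and $\ell$, and insert

$$Gd=\rho+R-(\hat G-G)d$$

in (11). The first term contributes the sample mean of

$$\psi_{j\ell}(\Phi,\Delta)=\sum_k\zeta_{k\ell}\,e^{ik\Delta}\Big(ke^{-ij\Phi}-\sum_p\xi_{jp}e^{-ip\Phi}\Big).$$

This function is bounded because $\zeta_\ell\in H_2$ and $\xi_j\in H_1$, and it has zero mean by (3).

For the third term, (13) gives $\|d\|_1=O_p(1)$, and by (5) each coordinate of $d$ is $o_p(1)$. For every $K$,

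$$\|d\|_{3/4}^2\le\sum_{|p|\le K}\langle p\rangle^{3/2}|d_p|^2+K^{-1/2}\|d\|_1^2 .$$

Hence $\|d\|_{3/4}=o_p(1)$, and by (12) the third term contributes $o_p(n^{-1/2})$.

The second term contributes $(R,z^*)_{-2}$, where $z^*=(\langle k\rangle^4\bar\zeta_{k\ell})_k\in H_{-2}$. The normal equations of (4) are $(R,\hat Gz)_{-2}=-n^{-1}(\hat\xi_j,z)_1$. Together with (12) and (13), they give $(R,Gz)_{-2}=O_p(n^{-1})$ for each fixed $z\in H_1$. Consequently

$$\sqrt n\,|(R,z^*)_{-2}|\le(1+Z)A_j\,\|z^*-Gz\|_{-2}+O_p(n^{-1/2}).$$

Since $G$ has dense range, the left side is $o_p(1)$. □

### Proof of Result 2

Let $S=\{q\ge1:(v_q,w_q)\ne(0,0)\}$. Because $V$ is real and $W$ is purely imaginary, their coefficients with negative index are determined by those with positive index.

If all elements of $S$ were multiples of some $p\ge2$, then $m'$ and $f'/f$, and hence $f$, would have period $2\pi/p$. This is case (a), so $S$ has greatest common divisor one. As (b) is excluded, $v_{q_0}\ne0$ for some $q_0\in S$. Equivalently, $x_{q_0}\ne y_{q_0}$.

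Choose a finite set $S_0\subset S$ with greatest common divisor one that contains $q_0$, and has at least two elements unless $S=\{1\}$. We require

$$L\ge2\max S_0,\qquad L\ge q_0+|w_{q_0}/v_{q_0}|, \tag{14}$$

and one more condition stated in Step 2.

*Step 1: periodicity.* Let $(z_\ell)_{|\ell|\le L}$ be even, let $q\in S_0$, and suppose that

$$P_q(\ell)(z_{\ell+q}-z_\ell)=0\qquad\text{for }-L\le\ell\le L-q .$$

The difference $z_{\ell+q}-z_\ell$ changes sign under $\ell\mapsto-\ell-q$, and $P_q$ has at most one zero. Thus the difference vanishes throughout, and $z$ has period $q$.

A sequence of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$ (Fine and Wilf 1965). So if the hypothesis holds for every $q\in S_0$, then $z$ is constant.

*Step 2: $F(\cdot,\xi)$ has only one zero.* Put $a_\ell=\lambda_\ell/t_\ell$, a positive even sequence with $a_0=1$. By (3) and (6), $F(t,\xi)=0$ means

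$$a_{\ell+q}\{(\ell+q)x_q-\ell y_q\}=a_\ell\{(\ell+q)a_qx_q-\ell y_q/a_q\}. \tag{15}$$

By Step 1, it suffices to prove that $a_q=1$ for all $q\in S_0$. Taking $\ell=q$ and $\ell=-2q$ gives

$$a_{2q}(2x_q-y_q)=2a_q^2x_q-y_q,\qquad a_q^2(2y_q-x_q)=a_{2q}(2y_q-a_q^2x_q).$$

Multiply the second equation by $2x_q-y_q$ and substitute the first. This yields

$$(a_q^2-1)(a_q^2x_q^2-y_q^2)=0. \tag{16}$$

If $a_q\ne1$, then $x_q\ne0$ and $y_q=\pm a_qx_q$. With the plus sign, $a_q$ is the fixed number $y_q/x_q$, and (15) reads

$$a_{\ell+q}\{(1-a_q)\ell+q\}=a_\ell\{(a_q-1)\ell+qa_q\}.$$

The two braces have opposite signs for large $\ell$. We take $L_0$ large enough that the system includes such an $\ell$ for each relevant $q\in S_0$, and this excludes the plus sign.

With the minus sign, (15) gives, for $0\le\ell\le L-q$,

$$\frac{a_{\ell+q}}{a_\ell}=\frac{2\ell+q+\sigma_qq}{2\ell+q-\sigma_qq},\qquad \sigma_q=\frac{a_q-1}{a_q+1}\in(-1,1). \tag{17}$$

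By Step 1, Eq. (17) also holds when $a_q=1$.

Suppose that $p\ne q$ belong to $S_0$. For $\ell\in\{0,1\}$ and $X=2\ell+p+q$, Eq. (17) implies

$$\frac{a_{\ell+p+q}\,a_\ell}{a_{\ell+p}\,a_{\ell+q}}=1-\frac{4pq\,\sigma_q}{X^2-(p-\sigma_qq)^2}.$$

The left side is symmetric in $p$ and $q$. Hence

$$\sigma_q\{X^2-(q-\sigma_pp)^2\}=\sigma_p\{X^2-(p-\sigma_qq)^2\}$$

for two values of $X^2$. It follows that $\sigma_p=\sigma_q$, and then that $\sigma_q(1-\sigma_q^2)(p^2-q^2)=0$. So $\sigma_q=0$ and $a_q=1$.

There remains the case $S=\{1\}$. We claim that $y_1$ cannot be a negative multiple of $x_1$. If it were, then $w_1=sv_1$ with $s=x_1/(x_1-y_1)\in(0,1)$. Thus $W=-isV'+w_0$, that is,

$$f'/f=-sV'/V-iw_0m' .$$

Integration over the circle gives $w_0=0$, so $f\propto|m'|^s$. Moreover, $1/m'=D_0+D_1\cos(\theta-\theta_0)$ with $D_1\ne0$, and $\int_0^{2\pi} m'=\pm2\pi$ forces $D_0^2-D_1^2=1$. After adding $\pi$ to $\theta_0$ if necessary, this is (9). We would be in case (c), so the claim holds and $a_1=1$.

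*Step 3: the Jacobian is injective.* Use the coordinates $a_\ell=1+b_\ell$. A null vector of the Jacobian of $F(\cdot,\xi)$ at $\lambda$ is a real even sequence $b$ with $b_0=0$ and

$$\{(\ell+q)x_q-\ell y_q\}(b_{\ell+q}-b_\ell)=b_q\{(\ell+q)x_q+\ell y_q\}. \tag{18}$$

By Step 1, it suffices to prove that $b_q=0$ for all $q\in S_0$. Eliminating $b_{2q}$ between the cases $\ell=q$ and $\ell=-2q$ gives

$$b_q(x_q^2-y_q^2)=0. \tag{19}$$

If $S=\{1\}$, then $x_1\ne y_1$, and $x_1\ne-y_1$ by the claim in Step 2. So $b_1=0$.

Otherwise, take $p\ne q$ in $S_0$, with $\ell$ and $X$ as before. By (18), (19) and Step 1,

$$b_{\ell+p+q}-b_{\ell+p}-b_{\ell+q}+b_\ell=\begin{cases}0,& b_q=0,\\ 2p\,b_q/q,& b_q\ne0,\ x_q=y_q,\\ -2pq\,b_q/(X^2-p^2),& b_q\ne0,\ x_q=-y_q.\end{cases}$$

The left side is again symmetric in $p$ and $q$. On two values of $X^2$, the third expression can agree neither with a constant nor with a multiple of $1/(X^2-q^2)$. So the third case does not occur. As $x_{q_0}\ne y_{q_0}$, we get $b_{q_0}=0$. Taking $p=q_0$ now makes the left side zero, which excludes the second case for every other $q$.

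*Step 4: part (i).* Regard $F$ as a real vector. It is smooth in $t$ and linear in finitely many entries of $\xi$. By Result 1,

$$\sup_{t\in B}|F(t,\hat\xi)-F(t,\xi)|=O_p(n^{-1/2}),$$

so (7) gives $F(\hat\lambda,\xi)=O_p(n^{-1/2})$. Step 2 and compactness imply consistency, and Step 3 then gives $\hat\lambda-\lambda=O_p(n^{-1/2})$. The same argument applies along the sequences of Remark 2, because the bound on $\mathsf E[U_n]$ is uniform there, and $F(\cdot,\xi)$ converges uniformly on $B$ together with its derivatives.

Let $\Gamma$ be the Jacobian at $\lambda$. Expanding the first-order condition of (7), we obtain

$$\hat\lambda-\lambda=-(\Gamma^\top\Gamma)^{-1}\Gamma^\top F(\lambda,\hat\xi-\xi)+O_p(n^{-1}).$$

By Result 1, $\hat\lambda_1,\dots,\hat\lambda_L$ are asymptotically linear.

For $j>L$, let $Q_j=(P_q(j-q))_{1\le q\le L}$. By (14), $|Q_j|\ge|v_{q_0}|(j-L)\ge cj$. Since $\xi_{j,j-q}\lambda_{j-q}=\lambda_jP_q(j-q)$, formula (8) returns $\lambda_j$ at the true values, and it is smooth near them. Induction and the delta method complete the proof of (i).

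*Step 5: part (ii).* Put

$$\hat Q_j=(\hat P_q(j-q))_q,\qquad Q_j^*=(\hat\xi_{j,j-q}\,\lambda_{j-q}/\lambda_j)_q .$$

By (5) and Step 4, both vectors lie within $U_n'n^{-1/2}j^N$ of $Q_j$, where $U_n'=O_p(1)$ does not depend on $j$. Let $\delta_j=\max_{1\le p\le j}|\log(\hat\lambda_p/\lambda_p)|$. With probability tending to one, (8) and $|Q_j|\ge cj$ give, for all $L<j\le J$,

$$\delta_j\le\delta_{j-1}+\big|\log(|Q_j^*|/|\hat Q_j|)\big|\le\delta_{j-1}+CU_n'\,n^{-1/2}j^{N-1}.$$

Summing from $\delta_L=O_p(n^{-1/2})$ proves (ii).

Finally, suppose that $\mathrm{Im}(w_1\bar v_1)\ne0$. Cases (a) and (b) have $v_1=0$, and case (c) has $w_1=sv_1$, so the pair is non-exceptional. The ratio $y_1/x_1$ is not real. With $L\ge2$ and $q=1$, Eqs. (16) and (19) therefore give $a_1=1$ and $b_1=0$ directly, and Step 1 applies. As $P_1$ has no real zero, $|Q_j|\ge cj$ for all $j>L$. Steps 4 and 5 are unchanged. □

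### Proof of Result 3

Put $\kappa_0=1$ and $\kappa_\ell=c_0|\ell|^{-6}$ for $\ell\ne0$. We take $c_0>0$ so small that, for each error sequence used below, the terms with nonzero index sum to at most $1/2$. Each sequence then consists of the moments of a symmetric density bounded below by $1/(4\pi)$. Assumption (A1) will hold with $\alpha=\beta=8$.

*Case (a).* Here $m(\theta+2\pi/p)=m(\theta)\pm2\pi/p$, so $c_{\ell k}=0$ unless $\ell\equiv\pm k\pmod p$. Start from $\lambda=\mu=\kappa$. By (1), halving the $\lambda_\ell$ with $p\nmid\ell$ has the same effect on all the $\phi_{\ell k}$ as halving the $\mu_k$ with $p\nmid k$. The two resulting models have different values of $\lambda_1$.

*Case (c).* Let $f_s\propto|m'|^s$, and let $c_{\ell k}(s)$ be the corresponding integrals in (1). The Downs–Mardia curve is a Möbius map, possibly composed with a reflection, and so

$$\sin^2\frac{m(\theta)-m(\vartheta)}2=|m'(\theta)m'(\vartheta)|\,\sin^2\frac{\theta-\vartheta}2 .$$

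For $1/2<s<1$, let $Y$ be independent of $\Theta$, with density proportional to $|\sin(u/2)|^{2s-2}$. Consider the pair $(\Theta+Y,m(\Theta))$ with $\Theta\sim f_s$, and the pair $(\Theta,m(\Theta)+Y)$ with $\Theta\sim f_{1-s}$. By the last display, both have density proportional to

$$|m'(\vartheta)|^{s-1}\,\Big|\sin\frac{\theta-\vartheta}2\Big|^{2s-2}$$

at the point $(\theta,m(\vartheta))$. They therefore have the same law. The trigonometric moments of $Y$ are given by a standard beta integral:

$$\Lambda_\ell(s)=\prod_{j=0}^{|\ell|-1}\frac{j+1-s}{j+s}\asymp\langle\ell\rangle^{1-2s}.$$

Hence

$$\Lambda_\ell(s)\,c_{\ell k}(s)=\Lambda_k(s)\,c_{\ell k}(1-s). \tag{20}$$

The product satisfies $\Lambda_\ell(1-s)=1/\Lambda_\ell(s)$, so (20) extends to all $0<s<1$.

Consider the model with design $f_s$ and error moments

$$\lambda_\ell=\kappa_\ell\,\Lambda_\ell(s)^{1/2},\qquad \mu_k=\kappa_k\,\Lambda_k(s)^{-1/2}.$$

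By (20), the values $s$ and $1-s$ give the same $\phi_{\ell k}$, while $\lambda_1=c_0\{(1-s)/s\}^{1/2}$. This completes the proof of (i).

For (ii), let $\mathcal M_t$ be this model with $s=1/2+t$. Each $\phi_{\ell k}$ is even in $t$, so its derivative vanishes at $t=0$. The first two derivatives of $\log\Lambda_\ell(s)$ are $O(1+\log\langle\ell\rangle)$ near $s=1/2$, and those of $c_{\ell k}(s)$ are uniformly bounded. In particular, for small $t$,

$$|\partial_t^2\phi_{\ell k}|\le C\langle\ell\rangle^{-2}\langle k\rangle^{-2}. \tag{21}$$

*Case (b).* After rotating or reflecting the response, we may take $m(\theta)=\theta$. For small $t\ge0$, define $\mathcal M_t$ by

$$f_t=f+tf'',\qquad m_t(\theta)=\theta+2t\frac{f'(\theta)}{f(\theta)},\qquad \lambda_\ell=\kappa_\ell(1+t\ell^2),\qquad \mu_k=\frac{\kappa_k}{1+tk^2}.$$

At $t=0$, integration by parts gives

$$\partial_tc_{\ell k}=\int_0^{2\pi}(f''+2ikf')\,e^{-i(\ell-k)\theta}\,d\theta=(k^2-\ell^2)\,c_{\ell k},$$

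while $\partial_t\log(\lambda_\ell\mu_k)=\ell^2-k^2$. So the derivative of $\phi_{\ell k}$ again vanishes at $t=0$. Also $|\partial_t^2\phi_{\ell k}|\le C\kappa_\ell\kappa_k\langle\ell\rangle^2\langle k\rangle^4$, which implies (21).

*Conclusion of (ii).* Along both paths, (21) and Fourier inversion show that the density of $(\Phi,\Delta)$ changes by $O(t^2)$ uniformly. At $t=0$ this density is bounded away from zero, because both error densities are. The Kullback–Leibler divergence between the samples under $\mathcal M_t$ and $\mathcal M_0$ is thus $O(nt^4)$, whereas $\lambda_1$ changes by at least $ct$. Taking $t=n^{-1/4}$, the claim follows from the two-point bound (Tsybakov 2009, Theorem 2.2). □

### Proof of Result 4

The condition on $J$ is $J^{2N+1}=o(n)$, so Result 2(ii) applies. Together with (1), it gives

$$\sup_\theta|\check g(\theta)-\tilde g(\theta)|\le O_p(n^{-1/2})\sum_{|\ell|\le J}\langle\ell\rangle^N\Big(|c_{\ell1}|+\frac{|\hat\phi_{\ell1}-\phi_{\ell1}|}{\lambda_\ell}\Big).$$

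Since $fe^{im}$ is of class $C^r$, the Cauchy–Schwarz inequality bounds the first part of the sum by $C(\sum_{|\ell|\le J}\langle\ell\rangle^{2N-2r})^{1/2}$. This is $o(J^{\alpha+1/2})$, because $N-r<\alpha$. The second part has expectation at most $Cn^{-1/2}J^{N+\alpha+1}=o(J^{\alpha+1/2})$. Hence

$$\sup_\theta|\check g(\theta)-\tilde g(\theta)|=o_p(n^{-1/2}J^{\alpha+1/2}).$$

Let $g=\mu_1fe^{im}$. This function is bounded away from zero, and $\arg g=m$ because $\mu_1>0$. By dominated convergence, $\mathsf E[\tilde g]\to g$ uniformly. Moreover,

$$\sup_\theta|\tilde g(\theta)-\mathsf E[\tilde g(\theta)]|=O_p(n^{-1/2}J^{\alpha+1})=o_p(1).$$

The argument is Lipschitz away from the origin, and (10) follows.

The choice $J\asymp n^{1/(2r+2\alpha+1)}$ is admissible because $r>\beta+4$. The stated weights make $\mathsf E[\tilde g]$ a de la Vallée Poussin mean of $g\in C^r$, so the bias is $O(J^{-r})$. The density of $\Phi$ is bounded by $\max f$, and Parseval's identity gives

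$$\mathsf E\big|\tilde g(\theta)-\mathsf E[\tilde g(\theta)]\big|^2\le\frac Cn\sum_{|\ell|\le J}\lambda_\ell^{-2}\le\frac{CJ^{2\alpha+1}}n .$$

Combining these bounds with (10) proves the last statement. □

## References

Capitao-Miniconi J, Gassiat E (2023) Deconvolution of spherical data corrupted with unknown noise. Electron J Stat 17:607–649

Chesher A (1991) The effect of measurement error. Biometrika 78:451–462

Delaigle A, Hall P, Meister A (2008) On deconvolution with repeated measurements. Ann Stat 36:665–685

Di Marzio M, Fensore S, Taylor CC (2023) Kernel regression for errors-in-variables problems in the circular domain. Stat Methods Appl 32:1217–1237

Downs TD, Mardia KV (2002) Circular regression. Biometrika 89:683–697

Fan J, Truong YK (1993) Nonparametric regression with errors in variables. Ann Stat 21:1900–1925

Fine NJ, Wilf HS (1965) Uniqueness theorems for periodic functions. Proc Am Math Soc 16:109–114

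Gassiat E, Le Corff S, Lehéricy L (2022) Deconvolution with unknown noise distribution is possible for multivariate signals. Ann Stat 50:303–323

Jeon JM, Park BU, Van Keilegom I (2022) Nonparametric regression on Lie groups with measurement errors. Ann Stat 50:2973–3008

Johannes J, Schwarz M (2013) Adaptive circular deconvolution by model selection under unknown error distribution. Bernoulli 19:1576–1611

Jones MC, Pewsey A (2005) A family of symmetric distributions on the circle. J Am Stat Assoc 100:1422–1428

Kato S, Shimizu K, Shieh GS (2008) A circular–circular regression model. Stat Sin 18:633–645

Knapp AW, Stein EM (1971) Intertwining operators for semisimple groups. Ann Math 93:489–578

Nguyen TD, Pham Ngoc TM (2025) Adaptive estimation for nonparametric circular regression with errors in variables. arXiv:2508.18581

Santos A (2011) Instrumental variable methods for recovering continuous linear functionals. J Econom 161:129–146

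Schennach SM, Hu Y (2013) Nonparametric identification and semiparametric estimation of classical measurement error models without side information. J Am Stat Assoc 108:177–186

Severini TA, Tripathi G (2012) Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. J Econom 170:491–498

Tsybakov AB (2009) Introduction to nonparametric estimation. Springer, New York

Woolsey N, Huang X (2025) Nonparametric regression for a circular response with error-in-covariate. arXiv:2508.15962
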